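\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\fMG}{f_{\mathrm{MG}}}
\newcommand{\fSMG}{f_{\mathrm{SMG}}}

\title{Last passage L$^1$-bounds of optimal order\\ for martingales and submartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $q_1,\ldots,q_n\ge 0$ be nonincreasing and integrable on $]0,1[$. Consider all martingales, or all submartingales, $(0,X_1,X_1+X_2,\ldots,\sum_1^n X_k)$ with $\P(|X_k|\ge q_k(u))\ge u$ for all $k$ and $u$. We show that the infimum of $\E|\sum_1^n X_k|$ equals, up to absolute constant factors, the last passage value
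$$
 \sup_{n\ge k_0\ge k_1\ge\ldots\ge1}\ \sum_{j=1}^\infty 2^{-j}
 \Big(\sum_{k=k_j}^{k_{j-1}} q_k(2^{-j})^2\Big)^{1/2}.
$$
In the martingale case, one process is optimal up to an absolute factor for all absolute moments of orders $r\in[1,2]$. For two-valued $q_k$ at scales drifting apart, the exact limit of the martingale infimum is the largest weight of a decreasing subsequence.

The general lower bounds come from a version of Burkholder's weak type inequality that holds for many levels at once.
\end{abstract}

\noindent{\small\emph{AMS subject classifications:} Primary 60G42, 60E15; secondary 46E30.\\
\emph{Keywords:} Convex order, extremal problem, last passage, martingale, square function.}

\section{Introduction and main results}

This article determines, up to absolute constant factors, how small a martingale can be in $\mathrm L^1$ when lower bounds for the tails of its increments are given. Mattner \& R\"osler~(2008) solved the corresponding problem exactly when only the first absolute moment of each increment is given. We allow an arbitrary integrable law for each increment. The answer then depends on how the scales of these laws are ordered in time.

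For real random variables $X_1,\ldots,X_n$ let $S_0:=0$ and $S_k:=X_1+\ldots+X_k$. We use two assumptions:
\begin{align*}
 \text{MG:}&\quad (S_0,\ldots,S_n)\text{ is a martingale,}\\
 \text{SMG:}&\quad (S_0,\ldots,S_n)\text{ or its negative is a submartingale.}
\end{align*}
A \emph{profile} is a nonincreasing integrable function $q:{]0,1[}\to[0,\infty[$. The letter $U$ always denotes a uniform random variable on $]0,1[$. We write $|X|\succeq q$ if $|X|$ is stochastically at least as large as $q(U)$, that is, if $\P(|X|\ge q(u))\ge u$ for all $u\in{]0,1[}$. For profiles $q_1,\ldots,q_n$ and $\mathrm A\in\{\mathrm{MG},\mathrm{SMG}\}$ let
$$
 f_{\mathrm A}(q_1,\ldots,q_n)\,:=\,
 \inf\{\E|S_n| \,:\, \mathrm A,\ |X_1|\succeq q_1,\ldots,|X_n|\succeq q_n\}.
$$
For $j\in\N:=\{1,2,\ldots\}$ we put $a_{k,j}:=2^{-j}q_k(2^{-j})$ and
\begin{equation}\label{Def.Lambda}
 \Lambda_j\,:=\,\sup\Big\{\sum_{i=j}^\infty\Big(\sum_{k=k_i}^{k_{i-1}}a_{k,i}^2\Big)^{1/2}
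 \,:\, n\ge k_{j-1}\ge k_j\ge k_{j+1}\ge\ldots\ge1\Big\}.
\end{equation}
Think of $a_{k,j}$ as standing in column $k$ and row $j$. The integers $k_i$ describe a lattice path that moves forward in time and from rare events towards frequent ones. Within each row we take the Euclidean norm of the entries visited, and then we add over the rows.

\begin{thm}[The first absolute moment]\label{Thm.L1}
For $n\in\N$ and profiles $q_1,\ldots,q_n$,
\begin{equation}\label{Main}
 \tfrac1{560}\,\Lambda_1\,\le\,\fSMG(q_1,\ldots,q_n)\,\le\,\fMG(q_1,\ldots,q_n)\,\le\,100\,\Lambda_1 .
\end{equation}
Moreover, there is a martingale $(R_0,\ldots,R_{2n})$ with $R_0=0$ and $\E|R_{2n}|\le50\Lambda_1$ such that $|R_{2k}-R_{2k-1}|$ has exactly the law of $q_k(U)$ for each $k$.
\end{thm}

Let $\Phi$ consist of the functions $\phi(s)=\int_0^{|s|}\psi(y)\dd y$ with $\psi:{]0,\infty[}\to[0,\infty[$ concave. It contains $|s|^r$ for $r\in[1,2]$.

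\begin{thm}[Moments between the first and the second]\label{Thm.Phi}
Let $n\in\N$, let $q_1,\ldots,q_n$ be profiles, and put $\ell_j:=2^j(\Lambda_j-\Lambda_{j+1})$. If {\rm MG} holds and $|X_k|\succeq q_k$ for each $k$, then
\begin{equation}\label{Phi.lower}
 \E\phi(S_n)\,\ge\,\tfrac1{248}\sum_{j=1}^\infty2^{-j}\phi(\ell_j)\qquad\text{for all }\phi\in\Phi.
\end{equation}
Conversely, one such martingale satisfies
\begin{equation}\label{Phi.upper}
 \E\phi(S_n)\,\le\,500^2\sum_{j=1}^\infty2^{-j}\phi(\ell_j)\qquad\text{for all }\phi\in\Phi.
\end{equation}
\end{thm}

If each increment has only one scale and the scales are far apart, then a last passage formula holds without any loss of constants.

\begin{thm}[Separated scales]\label{Thm.Sep}
Let $a_1,\ldots,a_n>0$ and let $\pi$ be a permutation of $\{1,\ldots,n\}$. For $p\in{]0,1[}$ put $q_{k,p}:=a_k\,p^{-\pi(k)}\,\one_{]0,p^{\pi(k)}]}$. Then
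$$
 \lim_{p\downarrow0}\fMG(q_{1,p},\ldots,q_{n,p})\,=\,\max\,(a_{k_1}+\ldots+a_{k_m}),
$$
the maximum being over all $m\ge1$ and $k_1<\ldots<k_m$ with $\pi(k_1)>\ldots>\pi(k_m)$.
\end{thm}

We note two consequences of the first theorem and its proof. For an infinite sequence of profiles, $\Lambda_j\in[0,\infty]$ is defined by \eqref{Def.Lambda} without the restriction $n\ge k_{j-1}$.

\begin{cor}\label{Cor.inf}
Let $q_1,q_2,\ldots$ be profiles. An $\mathrm L^1$-bounded martingale $(S_k)_{k\ge0}$ with $|X_k|\succeq q_k$ for all $k$ exists iff $\Lambda_1<\infty$. A uniformly integrable one exists iff in addition $\lim_j\Lambda_j=0$.
\end{cor}

\begin{cor}\label{Cor.Khin}
Let $q$ be a profile, let $\xi,\xi'$ be independent copies of $q(U)$, and let $c_1,\ldots,c_n\ge0$. Then $\fMG(c_1q,\ldots,c_nq)$ and $\fSMG(c_1q,\ldots,c_nq)$ both equal
$$
 \Big(\max_{k}c_k\Big)\,\E\xi\ +\ \Big(\sum_{k}c_k^2\Big)^{1/2}\big(\E\min\{\xi,\xi'\}^2\big)^{1/2}
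$$
up to absolute constant factors.
\end{cor}

The proofs are in Section~\ref{Sec.Proofs} and use two lemmas from Section~\ref{Sec.Aux}. The first of these, Lemma~\ref{Lem.levels}, implies that under MG
\begin{equation}\label{Many.levels}
 \sum_{j=1}^\infty 2^j\lambda\ \P\Big(\Big(\sum_{k=k_j}^{k_{j-1}}X_k^2\Big)^{1/2}\ge2^j\lambda\Big)\,\le\,32\,\E|S_n|
\end{equation}
for $\lambda>0$ and $n\ge k_0\ge k_1\ge\ldots\ge1$. A single term of this sum gives the weak type inequality of Burkholder~(1966), whose best constant was found by Cox~(1982). Thus arbitrarily many levels can be added, provided that the higher levels belong to the earlier time intervals. Informally, a martingale can move its $\mathrm L^1$ mass onto rarer events free of charge, but it cannot move it back.

We turn to the scope of these results and to earlier work.

The numerical constants in Theorems~\ref{Thm.L1} and~\ref{Thm.Phi} have not been optimized. Inserting zero profiles does not decrease $\Lambda_1$. So Theorem~\ref{Thm.L1} also gives the optimal order when the laws of the absolute increments are prescribed exactly, as long as a free step precedes each of them. Without the free steps, the lower bound remains true but the upper bound can fail. Indeed, for $q_k=4^k\one_{]0,4^{-k}]}$ the nonzero entries are $a_{k,j}=2^{2k-j}$ with $j\ge2k$. A path meets each value of $j-2k$ at most once, so $\Lambda_1\le2$. But if each $|X_k|$ has exactly the law of $q_k(U)$, then $|S_n|\ge\frac12\sum_k|X_k|$ and hence $\E|S_n|\ge\frac n2$. This is why $f_{\mathrm A}$ is defined by stochastic domination.

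Let $Q:=(\sum_{k}q_k^2)^{1/2}$. Monotonicity of the profiles and \eqref{Def.Lambda} give
\begin{gather}
 \int_0^1q_k\,\le\,\sum_{j=1}^\infty a_{k,j}\,\le\,2\int_0^1q_k,\label{Columns}\\
 \max\{\Lambda_{j+1},\,2^{-j}Q(2^{-j})\}\,\le\,\Lambda_j\,\le\,\Lambda_{j+1}+2^{-j}Q(2^{-j}).\label{Rows}
\end{gather}
For finite $n$, \eqref{Columns} shows that $\Lambda_1<\infty$ and $\Lambda_j\downarrow0$.

Paths within one column yield $\max_k\E|X_k|$, up to a constant factor, as a lower bound for $\E|S_n|$. This is the order of the exact bounds of Mattner \& R\"osler~(2008), who obtain the best factors $\frac12$ under MG and $\frac14$ under SMG. Horizontal pieces within one row yield $\sup_uuQ(u)$, which also follows from Burkholder's inequality. The lower $\ell^2$-estimates for uniformly integrable martingale differences are of this second kind, see Aldous \& Fremlin~(1982) and compare Dor~(1981). Other weak type estimates are in Parcet~(2007).

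In the opposite direction, taking $X_k=\epsilon_kq_k(U)$ with independent random signs shows that $\fMG\le\int_0^1Q$. By Davis~(1970), and since comonotone sums are largest in the convex order, $\int_0^1Q$ is the optimal order if $|S_n|$ is replaced by $\max_k|S_k|$.

None of these bounds gives the order of $\fMG$ in general, even for equal profiles. For $q_k(u)=\min\{1/u,\mathrm e^N\}$ and $n=N^2$, the two lower bounds are of order $N$ and the upper bound is of order $N^2$. Corollary~\ref{Cor.Khin} gives the true order $N^{3/2}$.

For $r\in{]1,2]}$, the square function inequality of Burkholder~(1988) similarly places the least possible $\E|S_n|^r$ between $(r-1)^r\int_0^1Q^r$ and $\int_0^1Q^r$. Theorem~\ref{Thm.Phi} closes this gap uniformly in $r$, the answer being $\sum_j2^{j(r-1)}(\Lambda_j-\Lambda_{j+1})^r$. The class $\Phi$ is essentially the one for which Pinelis~(2010) proved upper bounds of von Bahr--Esseen type. For independent centred summands, the order of $\E\phi(S_n)$ in terms of the marginal laws is known from Klass~(1981).

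Finally, if $a_1=\ldots=a_n=1$ in Theorem~\ref{Thm.Sep}, then the limit is the length of a longest decreasing subsequence of $\pi$. So reordering the same profiles produces every value in $\{1,\ldots,n\}$. For large $n$, most orders produce about $2\sqrt n$, by Logan \& Shepp~(1977) and Vershik \& Kerov~(1977).

\section{Auxiliary facts on square functions and arrays}\label{Sec.Aux}

For integrable random variables, $Y\cx Z$ means that $\E\psi(Y)\le\E\psi(Z)$ for all convex $\psi:\R\to\R$. We take two standard facts as known. First, for profiles $t$ and $\tilde t$, we have $t(U)\cx\tilde t(U)$ iff $\int_0^ut\le\int_0^u\tilde t$ for $u\in[0,1]$, with equality for $u=1$; see Shaked \& Shanthikumar~(2007, Section 3.A). Second, if $Y\cx Z$, then some Markov kernel $K$ with $\int z\,K(y,\mathrm dz)=y$ for all $y$ carries the law of $Y$ to the law of $Z$; see Strassen~(1965).

For $x>0$ and $s\in\R$ let
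$$
 \kappa_x(s):=\frac{\min\{s^2,x^2\}}x,\qquad
 \phi_x(s):=\frac12\int_x^\infty\min\Big\{\frac{s^2}{y^2},1\Big\}\dd y .
$$
Then $\phi_x(s)=s^2/(2x)$ for $|s|\le x$ and $\phi_x(s)=|s|-x/2$ otherwise. This is the loss function of Huber~(1964), divided by $x$. It is convex and continuously differentiable, with $|\phi_x'|\le1$ and $\phi_x(s)\le\min\{|s|,s^2/(2x)\}$. We also note that
\begin{equation}\label{Kappa}
 \kappa_x(s+t)\,\le\,2\kappa_x(s)+2\kappa_x(t).
\end{equation}

In the first lemma, each level is treated by the usual stopping argument for weak type inequalities. The new point is that the costs of the different levels telescope.

\begin{lem}\label{Lem.levels}
Let $n\ge k_0\ge\ldots\ge k_J\ge1$ be integers. Let $x_0>0$ and $x_j\ge\frac32x_{j-1}$ for $j\in\{1,\ldots,J\}$. Put $B_j:=(\sum_{k=k_j}^{k_{j-1}}X_k^2)^{1/2}$. Then
$$
 \sum_{j=1}^J\E\kappa_{x_j}(B_j)\,\le\,
 \begin{cases}32\,\E\phi_{x_0}(S_n)&\text{under {\rm MG}},\\ 140\,\E|S_n|&\text{under {\rm SMG}}.\end{cases}
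$$
\end{lem}

\begin{proof}
Since $x_j-x_{j-1}\ge x_j/3$, the integral defining $\phi_x$ shows that
\begin{equation}\label{Phi.diff}
 \phi_{x_{j-1}}-\phi_{x_j}\,\ge\,\tfrac16\kappa_{x_j}.
\end{equation}

Assume MG and put $e:=\E\phi_{x_0}(S_n)$. Let $n\ge\tau_0\ge\ldots\ge\tau_J\ge0$ be stopping times. The numbers
$$
 e_j\,:=\,\E\phi_{x_{j-1}}(S_{\tau_{j-1}})-\E\phi_{x_j}(S_{\tau_j})
$$
have sum at most $e$. By optional sampling for the submartingale $\phi_{x_{j-1}}(S_k)$ and by \eqref{Phi.diff}, we have $e_j\ge\frac16\E\kappa_{x_j}(S_{\tau_j})$. Hence
\begin{equation}\label{Tele.1}
 \sum_{j=1}^J\E\kappa_{x_j}(S_{\tau_j})\,\le\,6e .
\end{equation}
Next let
$$
 D_j\,:=\sum_{k=k_j+1}^{k_{j-1}}\big(\phi_{x_j}(S_k)-\phi_{x_j}(S_{k-1})-\phi_{x_j}'(S_{k-1})X_k\big).
$$
Every summand is nonnegative by convexity. It equals $X_k^2/(2x_j)$ if $|S_{k-1}|$ and $|S_k|$ are at most $x_j$. For the choice $\tau_j=k_j$ we have $\E D_j=\E\phi_{x_j}(S_{k_{j-1}})-\E\phi_{x_j}(S_{k_j})\le e_j$, and so
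\begin{equation}\label{Tele.2}
 \sum_{j=1}^J\E D_j\,\le\,e .
\end{equation}

Let $\sigma_j$ be the first $k\in\{k_j,\ldots,k_{j-1}\}$ with $|S_k|\ge x_j$, and $\sigma_j:=k_{j-1}$ if there is none. These are stopping times with $\sigma_{j+1}\le k_j\le\sigma_j$. We claim that
\begin{equation}\label{Pointwise}
 \kappa_{x_j}(B_j)\,\le\,\kappa_{x_j}(S_{\sigma_j})+2D_j+2\kappa_{x_j}(S_{k_j})+2\kappa_{x_j}(S_{k_j-1}).
\end{equation}
If $|S_{\sigma_j}|\ge x_j$, then the first term on the right is $x_j$, the maximum of $\kappa_{x_j}$. Otherwise $B_j^2=X_{k_j}^2+2x_jD_j$, so that $\kappa_{x_j}(B_j)\le\kappa_{x_j}(X_{k_j})+2D_j$, and \eqref{Kappa} applies.

We sum \eqref{Pointwise} over $j$ and take expectations. Using \eqref{Tele.2}, and \eqref{Tele.1} with $\tau_0=n$ and with $\tau_j$ equal in turn to $\sigma_j$, $k_j$ and $k_j-1$, we get the bound $(6+2+12+12)e=32e$.

Under SMG we may assume that $(S_k)$ is a submartingale. Let $S_k=S_k'+A_k$ be its Doob decomposition, with $A_0=0$ and $(A_k)$ nondecreasing. Then $\E A_n=\E S_n\le\E|S_n|$ and $\E|S_n'|\le2\E|S_n|$. If $B_j'$ is formed from the martingale $(S_k')$, then $B_j\le B_j'+A_n$. By \eqref{Phi.diff} we have $\sum_j\kappa_{x_j}(A_n)\le6A_n$. So \eqref{Kappa} and the martingale case give the bound $64\E|S_n'|+12\E A_n\le140\E|S_n|$.
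\end{proof}

The second lemma is deterministic. It provides the schedule by which our extremal martingale moves its mass: roughly, $m_{k,j}$ is the mass sitting on events of probability at most $2^{-j}$ at time $k$. With equality in \eqref{Array.2} and without the second condition in \eqref{Array.1}, it would be the scheme used by Calder, Esedo\=glu \& Hero~(2015) to approximate lengths of longest chains.

\begin{lem}\label{Lem.array}
Let $a_{k,j}\ge0$ for $k,j\in\N$. Define $\Lambda_j$ by \eqref{Def.Lambda} without the restriction $n\ge k_{j-1}$, and assume $\Lambda_1<\infty$. Then there are numbers $m_{k,j}\ge0$, with $m_{0,j}=0$, such that for $k,j\in\N$
\begin{gather}
 m_{k,j}-m_{k-1,j}\ge0,\qquad m_{k,j}-m_{k,j+1}\ge a_{k,j},\label{Array.1}\\
 (m_{k,j}-m_{k-1,j})(m_{k,j}-m_{k,j+1})\,\ge\,a_{k,j}^2,\label{Array.2}\\
 m_{k,j}\le3\Lambda_j,\qquad\lim_{i\to\infty}m_{k,i}=0.\label{Array.3}
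\end{gather}
\end{lem}

\begin{proof}
Fix $J\in\N$ and put $m_{k,j}:=0$ for $j>J$ or $k=0$. Working downwards in $j\le J$ and upwards in $k\ge1$, let $m_{k,j}$ be the least number satisfying \eqref{Array.1} and \eqref{Array.2}. We claim that for $j\le J$ and $l\in\N$ there is an $h\in\{1,\ldots,l\}$ with
\begin{equation}\label{Backtrack}
 m_{l,j}\,\le\,m_{h,j+1}+3\Big(\sum_{k=h}^la_{k,j}^2\Big)^{1/2}.
\end{equation}

To prove this, abbreviate
$$
 d_k:=m_{k,j}-m_{k-1,j},\qquad g_k:=m_{k,j}-m_{k,j+1},\qquad \Delta_k:=d_k+\ldots+d_l,
$$
with $\Delta_{l+1}=0$. By minimality, for each $k$ we have $g_k=a_{k,j}$ or $d_kg_k=a_{k,j}^2$. (The case $d_k=0$ forces $a_{k,j}=0$ and so belongs to the second alternative.) Let $h$ be the largest $k\le l$ for which $g_k=a_{k,j}$ or $g_k\le\Delta_k$. It exists because $g_1\le m_{1,j}\le\Delta_1$.

For $h<k\le l$ we then have
$$
 a_{k,j}^2\,=\,d_kg_k\,\ge\,d_k\Delta_k\,\ge\,\tfrac12(\Delta_k^2-\Delta_{k+1}^2).
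$$
Hence $\Delta_{h+1}\le\sqrt2\,b$, where $b^2:=\sum_{k=h+1}^la_{k,j}^2$. At the index $h$, either $g_h=a_{h,j}$ or $g_h(g_h-\Delta_{h+1})\le g_hd_h=a_{h,j}^2$. In both cases $g_h\le\Delta_{h+1}+a_{h,j}$. Therefore
$$
 m_{l,j}-m_{h,j+1}\,=\,\Delta_{h+1}+g_h\,\le\,2\sqrt2\,b+a_{h,j}\,\le\,3\,(b^2+a_{h,j}^2)^{1/2},
$$
which is \eqref{Backtrack}.

Iterating \eqref{Backtrack} produces a path as in \eqref{Def.Lambda}. It follows that $m_{l,j}\le3\Lambda_j$ and $m_{l,j}\le3\sum_{k\le l}\sum_{i\ge j}a_{k,i}$. These bounds do not depend on $J$. The second tends to zero as $j\to\infty$, since every column sum is at most $\Lambda_1$. A pointwise limit along a subsequence $J\to\infty$ therefore has all the stated properties.
\end{proof}

\section{Proofs of the main results}\label{Sec.Proofs}

\begin{proof}[Proof of Theorem \ref{Thm.L1}]
The middle inequality in \eqref{Main} is trivial. We begin with the lower bound.

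Let $|X_k|\succeq q_k$ for each $k$. Fix $x>0$, integers $1\le j\le J$, and $n\ge k_{j-1}\ge\ldots\ge k_J\ge1$. Put $x_{j-1}:=x$ and, for $i\in\{j,\ldots,J\}$,
$$
 y_i:=\Big(\sum_{k=k_i}^{k_{i-1}}q_k(2^{-i})^2\Big)^{1/2},\qquad x_i:=\tfrac32x_{i-1}+y_i .
$$
Let $B_i$ be as in Lemma~\ref{Lem.levels}. The sum $\sum_{k=k_i}^{k_{i-1}}\min\{X_k^2,q_k(2^{-i})^2\}$ is at most $\min\{B_i^2,x_i^2\}$, and its expectation is at least $2^{-i}y_i^2$. Hence
$$
 \E\kappa_{x_i}(B_i)\,\ge\,2^{-i}\,\frac{y_i^2}{x_i}\,\ge\,2^{-i}\Big(\frac{y_i}2-\frac{x_i}{16}\Big).
$$
With sums over $i\in\{j,\ldots,J\}$, the recursion for the $x_i$ gives
$$
 \sum2^{-i}x_i\,\le\,\tfrac34\Big(2^{1-j}x+\sum2^{-i}x_i\Big)+\sum2^{-i}y_i,
$$
that is, $\sum2^{-i}x_i\le6\cdot2^{-j}x+4\sum2^{-i}y_i$. Consequently
$$
 \sum\E\kappa_{x_i}(B_i)\,\ge\,\tfrac14\sum2^{-i}y_i-\tfrac38\,2^{-j}x .
$$
We apply Lemma~\ref{Lem.levels} and take the supremum over $J$ and the paths. This gives
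\begin{equation}\label{Lambda.j}
 \Lambda_j\,\le\,128\,\E\phi_x(S_n)+\tfrac32\,2^{-j}x\qquad\text{under MG}.
\end{equation}
Under SMG, with $j=1$ and $x\downarrow0$, it gives $\Lambda_1\le560\,\E|S_n|$.

For the upper bound we treat, more generally, an infinite sequence of profiles with $\Lambda_1<\infty$. The finite case is included by putting $q_k=0$ for $k>n$. Let $m_{k,j}$ be as in Lemma~\ref{Lem.array} and let $M:=24\Lambda_1$. The construction has four steps.

\textsc{Step 1:} \textsl{Laws increasing in the convex order.}
For a nonincreasing null sequence $w=(w_j)_{j\in\N}$ define the profile
$$
 t_w(u)\,:=\,\sum_{j=1}^\infty2^j(w_j-w_{j+1})(1-2^{j-1}u)_+ .
$$
With $\Theta(y):=1-(1-y)_+^2$, integration and summation by parts give
\begin{equation}\label{Abel}
 \int_0^ut_w\,=\,w_1\Theta(u)+\sum_{j=2}^\infty w_j\big(\Theta(2^{j-1}u)-\Theta(2^{j-2}u)\big).
\end{equation}
This is nondecreasing in every $w_j$, and it equals $w_1$ for $u=1$.

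For $k\ge0$ let $t_k$ be the profile $t_w$ with $w_1=M$ and $w_j=8m_{k,j}$ for $j\ge2$. This $w$ is a nonincreasing null sequence by \eqref{Array.1} and \eqref{Array.3}. Put $H_k(u):=\int_0^ut_k$. Then $H_{k-1}\le H_k$ and $H_k(1)=M$. For $y\in[\frac12,1]$ we have $\Theta(y)-\Theta(y/2)=y-\frac34y^2\ge\frac14$. So for $j\ge2$,
\begin{equation}\label{Room}
 H_k-H_{k-1}\,\ge\,2(m_{k,j}-m_{k-1,j})\qquad\text{on }I_j:=[2^{-j},2^{1-j}[.
\end{equation}

\textsc{Step 2:} \textsl{Averaging over cells.}
Fix $k\ge1$, and consider any $j\ge2$ with $a_{k,j}>0$. On $I_j$ the function $t_k$ is affine, with a slope $-s$ satisfying
$$
 s\,\ge\,2^{2j+2}(m_{k,j}-m_{k,j+1}).
$$
By \eqref{Array.1}, it drops by $2^{-j}s\ge4q_k(2^{-j})$ across $I_j$. We can therefore cut $I_j$ into intervals of equal length, called cells, across each of which $t_k$ drops by an amount $\delta$ with
\begin{equation}\label{Delta}
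 4q_k(2^{-j})\,\le\,\delta\,\le\,8q_k(2^{-j}).
\end{equation}
We do this for all such $j$. Let $\bar t_k$ be obtained from $t_k$ by replacing it on each cell by its mean over that cell. Then $\bar t_k$ is a profile. Its primitive agrees with $H_k$ off the cells. On a cell in $I_j$ it is the chord of the parabola $H_k$, and so it lies below $H_k$ by at most
$$
 \frac{\delta^2}{8s}\,\le\,\frac{2a_{k,j}^2}{m_{k,j}-m_{k,j+1}}\,\le\,2(m_{k,j}-m_{k-1,j}),
$$
where we have used \eqref{Array.2}. By \eqref{Room} this primitive is still at least $H_{k-1}$. Hence
\begin{equation}\label{Cx.bar}
 t_{k-1}(U)\,\cx\,\bar t_k(U).
\end{equation}

\textsc{Step 3:} \textsl{A martingale $(T_i)_{i\ge0}$ with $T_{2k}\cx t_k(U)$ for all $k$.}
Put $T_0:=M$, so that $T_0\cx t_0(U)$. Suppose that the construction has reached time $2k-2$. By \eqref{Cx.bar} and Strassen's theorem we can make a martingale step to a random variable $T_{2k-1}$ with the law of $\bar t_k(U)$. We next draw $U_k$ from the conditional law of $U$ given that $\bar t_k(U)$ takes the value $T_{2k-1}$. Thus $U_k$ is uniform and $T_{2k-1}=\bar t_k(U_k)$.

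Let $\eta_k\in\{0,1\}$ be any function of the variables constructed so far, to be specified in Step~4. With a new independent symmetric sign $\epsilon_k$ put
$$
 T_{2k}\,:=\,T_{2k-1}+\epsilon_k\eta_k\,q_k(U_k)\,\one\{U_k<\tfrac12\}.
$$
If $U_k$ lies in no cell, then $T_{2k}=t_k(U_k)$. Suppose that $U_k$ lies in a cell $I$ with drop $\delta$, and let $z$ be the value of $\bar t_k$ on $I$. Then $q_k(U_k)\le\delta/4$ by \eqref{Delta}. For convex $\psi$, the mean of $\psi(T_{2k})$ over $\epsilon_k$ is thus at most
$$
 \tfrac12\psi\big(z+\tfrac\delta4\big)+\tfrac12\psi\big(z-\tfrac\delta4\big)\,\le\,\frac1{|I|}\int_I\psi(t_k(u))\dd u,
$$
by Jensen's inequality on the two halves of $I$. Hence $T_{2k}\cx t_k(U)$, and the induction continues.

\textsc{Step 4:} \textsl{Conclusion.}
Define a martingale $(R_i)_{i\ge0}$ by $R_0:=0$ and
$$
 R_{2k-1}-R_{2k-2}:=Y_k:=T_{2k-1}-T_{2k-2},\qquad R_{2k}-R_{2k-1}:=\epsilon_k\eta_kq_k(U_k).
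$$
Then
\begin{equation}\label{R.split}
 R_{2n}=T_{2n}-M+N_n,\qquad N_n:=\sum_{k=1}^n\epsilon_k\eta_kq_k(U_k)\one\{U_k\ge\tfrac12\}.
\end{equation}
By Step 3 we have $\E|T_{2n}|\le M$, and by orthogonality
\begin{equation}\label{N.bound}
 \E N_n^2\,\le\,\tfrac12\sum_kq_k(\tfrac12)^2\,=\,2\sum_ka_{k,1}^2\,\le\,2\Lambda_1^2 .
\end{equation}
So $\E|R_{2n}|\le50\Lambda_1$ for all $n$. The choice $\eta_k:=1$ proves the last claim of the theorem.

Now choose instead $\eta_k:=\one\{|Y_k|<\frac12q_k(U_k)\}$ and put $S_k:=2R_{2k}$. Whichever value $\eta_k$ takes,
$$
 |X_k|\,=\,2\,|Y_k+\epsilon_k\eta_kq_k(U_k)|\,\ge\,q_k(U_k).
$$
Thus $|X_k|\succeq q_k$ and $\E|S_n|\le100\Lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.Phi}]
A nonnegative concave function on $]0,\infty[$ can be written as $\psi(y)=\alpha+\beta y+\int\min\{y/x,1\}\,\nu(\mathrm dx)$, with $\alpha,\beta\ge0$ and a measure $\nu$ on $]0,\infty[$. So every $\phi\in\Phi$ has the form
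$$
 \phi(s)\,=\,\alpha|s|+\beta\,\frac{s^2}2+\int\phi_x(s)\,\nu(\mathrm dx).
$$
We have $\phi_x(s)\uparrow|s|$ as $x\downarrow0$, and $x\phi_x(s)\uparrow s^2/2$ as $x\uparrow\infty$. Hence it is enough to treat $\phi=\phi_x$ with $x>0$, provided that the martingale in \eqref{Phi.upper} does not depend on $x$.

To prove \eqref{Phi.lower}, put $e:=\E\phi_x(S_n)$. If $c_k\ge0$ and $\sum_kc_k^2\le x^2$, then Lemma~\ref{Lem.levels} with $J=1$, $x_0=x$ and $x_1=\frac32x$ gives
\begin{equation}\label{One.level}
 \sum_{k=1}^n\int_0^1\min\{q_k,c_k\}^2\,\le\,\E\min\Big\{\sum_{k=1}^nX_k^2,\,x^2\Big\}\,\le\,48\,xe .
\end{equation}
Let $j$ be the least index with $Q(2^{-j})>x$, and $j:=\infty$ if there is none.

For $l<j$ we may take $c_k=q_k(2^{-l})$ in \eqref{One.level}. For $i\le l$ the integrand is then at least $q_k(2^{-i})^2$ on $]2^{-i-1},2^{-i}]$. Since $\ell_i\le Q(2^{-i})$ by \eqref{Rows}, and since $l<j$ was arbitrary, we get
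$$
 \sum_{i<j}2^{-i}\phi_x(\ell_i)\,\le\,\frac1x\sum_{i<j}2^{-i-1}Q(2^{-i})^2\,\le\,48\,e .
$$
If $j<\infty$, we may also take $c_k=x\,q_k(2^{-j})/Q(2^{-j})$, which gives $2^{-j}x\le48e$. By \eqref{Lambda.j},
$$
 \sum_{i\ge j}2^{-i}\phi_x(\ell_i)\,\le\,\sum_{i\ge j}(\Lambda_i-\Lambda_{i+1})\,=\,\Lambda_j\,\le\,200\,e .
$$
Adding the two bounds proves \eqref{Phi.lower}.

For \eqref{Phi.upper} we use the martingale $S_k=2R_{2k}$ from Step 4 above. Let $w^*_j:=24\Lambda_j$, a nonincreasing null sequence with $w_1^*=M$. By Step 3, \eqref{Array.3} and \eqref{Abel},
\begin{equation}\label{Cx.top}
 T_{2n}\,\cx\,t_{w^*}(U)\,=\,24Z,\qquad Z:=\sum_{j=1}^\infty\ell_j\,(1-2^{j-1}U)_+ .
\end{equation}
Put $\ell_j':=(\ell_j-x)_+$ and $\ell_j'':=\min\{\ell_j,x\}$, so that $\phi_x(\ell_j)=\ell_j'+(\ell_j'')^2/(2x)$. Let $Z=Z'+Z''$ be the corresponding decomposition. Then $\E Z'=\sum_j2^{-j}\ell_j'$. As $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$, we also have
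$$
 \E(Z'')^2\,\le\,2\sum_{i,j}2^{-|i-j|/2}\,(2^{-i/2}\ell_i'')(2^{-j/2}\ell_j'')\,\le\,12\sum_j2^{-j}(\ell_j'')^2 .
$$
From $\phi_x(Z)\le Z'+(Z'')^2/(2x)$ we conclude that $\E\phi_x(Z)\le12\sum_j2^{-j}\phi_x(\ell_j)$.

The function $v\mapsto\phi_x(\sqrt v)$ is concave, and $\phi_x(cs)\le c^2\phi_x(s)$ for $c\ge1$. So \eqref{N.bound} and Jensen's inequality yield $\E\phi_x(N_n)\le\phi_x(M)\le\E\phi_x(T_{2n})$. By \eqref{R.split} and convexity,
\begin{align*}
 \E\phi_x(S_n)&\le\tfrac13\E\big(\phi_x(6T_{2n})+\phi_x(6M)+\phi_x(6N_n)\big)\\
 &\le36\,\E\phi_x(T_{2n})\,\le\,36\cdot24^2\,\E\phi_x(Z).
\end{align*}
Since $36\cdot24^2\cdot12<500^2$, this proves \eqref{Phi.upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.Sep}]
Let $W$ denote the maximum in the theorem. Put $u_k:=p^{\pi(k)}$ and $z_k:=a_k/u_k$. The constraint $|X_k|\succeq q_{k,p}$ then reads $\P(|X_k|\ge z_k)\ge u_k$. Note that $z_i/z_k\to0$ as $p\downarrow0$ whenever $\pi(i)<\pi(k)$.

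For the lower bound we first show that
\begin{equation}\label{One.step}
 \E(|s+X|-z')_+\,\ge\,(|s|-z)_++(z-2z')\,\P(|X|\ge z)
\end{equation}
for $s\in\R$, centred $X$, and $z>2z'\ge0$. We may assume $s\ge0$. For $s>z$ the claim follows from Jensen's inequality. For $s\le z'$ it follows from $|s+X|-z'\ge|X|-2z'$. For $z'<s\le z$ put $\lambda:=(s-z')/z\in{]0,1]}$ and $g(y):=(|s+y|-z')_+-\lambda y$. If $y\ge0$, then $g(y)=\lambda z+(1-\lambda)y$. If $y\le0$, then $g(y)\ge0$, and if $y\le-z$, then $g(y)\ge z-s-z'+\lambda z=z-2z'$. Thus $g(y)\ge(z-2z')\one\{|y|\ge z\}$ for all $y$, and taking expectations gives \eqref{One.step}.

Now assume MG and the constraints. Let $k_1<\ldots<k_m$ attain $W$, and put $\zeta_i:=z_{k_i}$ and $\zeta_{m+1}:=0$. For small $p$ we have $\zeta_i>2\zeta_{i+1}$. Let $e_0:=0$ and $e_i:=\E(|S_{k_i}|-\zeta_{i+1})_+$. Applying \eqref{One.step} conditionally on the past gives
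$$
 e_i\,\ge\,\E(|S_{k_i-1}|-\zeta_i)_++(\zeta_i-2\zeta_{i+1})u_{k_i}\,\ge\,e_{i-1}+\Big(1-\frac{2\zeta_{i+1}}{\zeta_i}\Big)a_{k_i}.
$$
Since $e_m\le\E|S_n|$, the lower limit of $\fMG$ is at least $W$.

For the upper bound we mix martingales that either grow or drop to zero, like the product martingales of Mattner \& R\"osler~(2008). The mixture comes from a weighted form of the argument of Mirsky~(1971). Let $W_k$ be the maximum defining $W$, restricted to subsequences ending with $k$, and let $L_k:={]W_k-a_k,W_k]}\subset{]0,W]}$. If $i<k$ and $\pi(i)>\pi(k)$, then $W_k\ge W_i+a_k$, so that $L_i$ and $L_k$ are disjoint.

Let $V$ be uniform on $]0,W]$ and put $b_k:=\sum_{i\le k}z_i\one\{V\in L_i\}$. On $\{V\in L_k\}$, the indices $i<k$ contributing to $b_k$ all satisfy $\pi(i)<\pi(k)$. Fix $\gamma>1$. For small $p$ we therefore have $b_k\le\gamma z_k$ on $\{V\in L_k\}$, and also $z_k\ge\gamma W$, for every $k$. With $V$, $U$ and a symmetric sign $\epsilon$ independent, put
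$$
 S_k\,:=\,\epsilon\,b_k\,\one\{Ub_k\le\gamma W\}.
$$
Given $V$, this process stays at zero while $b_k=0$ and then makes a symmetric step. Afterwards it is multiplied at time $k$ by $b_k/b_{k-1}$ with conditional probability $b_{k-1}/b_k$, and by zero otherwise. So MG holds and $\E|S_n|\le\gamma W$. Finally,
$$
 \P(|X_k|\ge z_k)\,\ge\,\P(V\in L_k,\ Uz_k\le W)\,=\,\frac{a_k}W\cdot\frac W{z_k}\,=\,u_k .
$$
The upper limit of $\fMG$ is thus at most $\gamma W$, and we let $\gamma\downarrow1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor.inf}]
The first claim follows from the lower bound in \eqref{Main}, with $n\to\infty$, and from Steps 1 to 4, which were carried out for infinite sequences.

If $(S_n)$ is uniformly integrable, then $\sup_n\E\phi_x(S_n)\to0$ as $x\to\infty$, because $\phi_x(s)\le|s|\one\{|s|>K\}+K^2/(2x)$ for every $K>0$. Letting $n$, then $j$, and then $x$ tend to infinity in \eqref{Lambda.j} gives $\Lambda_j\to0$.

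Conversely, if $\Lambda_1<\infty$ and $\Lambda_j\to0$, then \eqref{Cx.top} holds for all $n$ with one integrable $Z$. So $(T_{2n})$ is uniformly integrable, and by \eqref{R.split} and \eqref{N.bound} the same is true of $S_n=2R_{2n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor.Khin}]
Put $\alpha_j:=2^{-j}q(2^{-j})$, so that $a_{k,j}=c_k\alpha_j$. We may assume that $c\ne0$ and $\alpha\ne0$. By \eqref{Columns} we have $\E\xi\le\|\alpha\|_1\le2\E\xi$. In the same way, $\E\min\{\xi,\xi'\}^2=\int_0^12u\,q(u)^2\dd u$ lies between $\frac34\|\alpha\|_2^2$ and $3\|\alpha\|_2^2$. By Theorem~\ref{Thm.L1} it remains to show that
$$
 \max\{\|c\|_\infty\|\alpha\|_1,\,\|c\|_2\|\alpha\|_2\}\,\le\,\Lambda_1\,\le\,\|c\|_\infty\|\alpha\|_1+\|c\|_2\|\alpha\|_2 .
$$

For the upper bound, separate the entry with $k=k_j$ in row $j$ of a path. The remaining index sets $\{k_j+1,\ldots,k_{j-1}\}$ are disjoint, and the Cauchy--Schwarz inequality applies.

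A path within one column gives $\Lambda_1\ge\|c\|_\infty\|\alpha\|_1$. For the other lower bound, let $k_j$ for $j\ge0$ be the least $k\ge1$ with
$$
 c_1^2+\ldots+c_k^2\,\ge\,\frac{\|c\|_2^2}{\|\alpha\|_2^2}\sum_{i>j}\alpha_i^2 .
$$
Then $\sum_{k=k_j}^{k_{j-1}}c_k^2\ge\alpha_j^2\|c\|_2^2/\|\alpha\|_2^2$ for $j\ge1$, so this path has value at least $\|c\|_2\|\alpha\|_2$.
\end{proof}

\end{document}
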